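\documentclass[11pt]{article}
\usepackage[letterpaper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\A}{\mathbb A}
\newcommand{\Hh}{\mathbb H}
\newcommand{\M}{\mathcal M}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Ev}{\mathcal E}
\newcommand{\B}{\mathsf B}
\newcommand{\Lo}{\mathsf L}
\newcommand{\Pj}{\mathsf P}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bfseries Sharp Uniform Convergence Rates for\\ Martingale Posterior Cox Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The Martingale Posterior Cox Process quantifies uncertainty in an intensity function by extending $n$ observed events to an imputed population of size $N$. Its existing guarantee is almost sure convergence in $L^1$, with no rate, and so says nothing about credible bands or the choice of $N$. In this paper, we show that the log-intensity converges uniformly, in every dimension and from every initial density. We find the exact almost sure rate, including its constant, and show that the default limit is real-analytic up to the boundary. We then prove that the posterior distribution converges much faster than its samples. Whereas the error of a sample is of order $N^{-1/2}$, the Wasserstein distance between the truncated and limiting posteriors, in the supremum norm of the log-intensity, lies between $c\sqrt n/N$ and $C_\varepsilon(N/n)^\varepsilon\sqrt n/N$ for every $\varepsilon>0$. Consequently, under the default prior, the probabilities of all simultaneous bands are accurate to $C_\varepsilon(n/N)^{1-\varepsilon}$.
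\end{abstract}

\section{Introduction}

Cox processes describe event data through a random intensity function, whose posterior distribution is usually expensive to compute. \citet{RF} recently proposed the \emph{Martingale Posterior Cox Process} (MPCP), in which posterior samples are generated by imputing future events with a recursive Frank copula update. Their main result (Theorem 4.2 there) states that if the initial density is square-integrable, then the resampled intensity $\lambda_N$ converges a.s.\ in $L^1$ to a limit $\lambda_\infty$.

This establishes that the posterior exists, but leaves two questions open. First, summaries such as the peak intensity or a simultaneous credible band are not continuous in $L^1$. Second, the algorithm stops at a finite $N$, so the user needs to know how far the \emph{law} of $\lambda_N$ is from that of $\lambda_\infty$.

In this paper, we answer both questions by treating predictive resampling as a random flow of analytic diffeomorphisms. Our contributions are the following.
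\begin{enumerate}
\item We remove the assumption on the initial density and strengthen $L^1$ convergence to uniform convergence of the log-intensity. We give a sub-Gaussian bound, a functional central limit theorem, and a law of the iterated logarithm with an explicit constant (Theorem~\ref{thm:path}).
\item We show that the Wasserstein error of the truncated posterior is of order $\sqrt n/N$, up to an arbitrarily small power of $N/n$, uniformly over $1\le n\le N$ and over the data (Theorem~\ref{thm:law}). This is our main result.
\item We deduce an error bound that holds for all credible bands at once (Corollary~\ref{cor:band}).
\end{enumerate}

\section{Related Work}

The copula recursion is due to \citet{HMW}, and its multivariate form and use in predictive resampling to \citet{FHW}. Existence of a limiting density has been obtained through the criteria of \citet{BPR}. For $d=1$, \citet{FHW} treat Gaussian copulas with correlation below $1/\sqrt3$, and \citet{GLPR} treat bounded copula densities. \citet{RF} treat Frank copulas for all $d$. These results are in $L^1$ and carry no rate. Concentration inequalities for the distribution function at a point appear in \citet{FHW,NR}. The latter also observe that truncation shrinks the posterior spread by roughly $(1-n/N)^{1/2}$, which suggests the rate that we prove. For other recursions, predictive central limit theorems are given by \citet{FP,FYb}, and function-valued martingales are used to obtain regular posterior samples by \citet{FYa,LYF}. We borrow this last idea. To our knowledge, no Wasserstein rate faster than the pathwise one was known for the law of a resampled density.

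The gap between errors in law and pathwise errors is familiar from Euler schemes, where results for nonsmooth test functions use ellipticity or H\"ormander's condition in finite dimensions \citep{BT,AJK}. Our state space is infinite-dimensional, and we assume no such condition. We use the regularized Malliavin covariance of \citet{HM} and a discrete version of the argument behind the lemma of \citet{Norris}. The new step is to compare this covariance with a deterministic norm that also controls all later updates.

\section{Background}

Throughout, $\X=[0,1]^d$, the $n\ge1$ observed events are fixed, and $\phi_1,\dots,\phi_d>0$. Positive constants $c,C$ depend only on $d$, $\phi_{1:d}$ and any indicated parameters. They never depend on $n$, $N$ or the data.

\subsection{Martingale Posterior Cox Processes}

MPCP first draws a total mass $\gamma\in(0,\infty)$ from its posterior, which is $\Gamma(n,1)$ under the default prior $\pi(\gamma)\propto\gamma^{-1}$. Independently of $\gamma$, it starts from a probability density $p_n$ on $\X$, samples $X_i\sim p_{i-1}$, and updates $p_{i-1}$ to $p_i$ for $i=n+1,\dots,N$. The output is $\lambda_N=\gamma p_N$. The default $p_n$ is obtained by applying the same update to the data from a uniform start and averaging over permutations.

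\subsection{Bivariate Copula Updates}

The Frank copula has density $c_\phi=\partial_uH_\phi$, where
\[
H_\phi(u,v)=\frac{e^{-\phi v}(1-e^{-\phi u})}{e^{-\phi u}-e^{-\phi}+e^{-\phi v}(1-e^{-\phi u})}.
\]
For $u,v\in\X$, put $c_{1:k}(u,v)=\prod_{j\le k}c_{\phi_j}(u^j,v^j)$, with $c_{1:0}=1$, and $w=c_{1:d}-1$. For $\alpha\in[0,1/2]$, define $\Psi_{\alpha,v}=\id+\alpha g_{\alpha,v}$ by
\begin{equation}\label{eq:g}
g^k_{\alpha,v}(u)=\frac{c_{1:k-1}(u,v)\,\{H_{\phi_k}(u^k,v^k)-u^k\}}{1-\alpha+\alpha c_{1:k-1}(u,v)},\qquad k=1,\dots,d.
\end{equation}
Let $T_i(x)\in\X$ be the vector of conditional distribution functions $P_i(x^k\mid x^{1:k-1})$, which maps $p_i$ to the uniform distribution. Fix Borel versions of $p_n$ and $T_n$. With $V_i=T_{i-1}(X_i)$ and $\alpha_i=(2-i^{-1})/(i+1)$, the update reads
\begin{equation}\label{eq:update}
p_i(x)=p_{i-1}(x)\{1+\alpha_iw(T_{i-1}(x),V_i)\},\qquad T_i=\Psi_{\alpha_i,V_i}\circ T_{i-1}.
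\end{equation}
Under predictive resampling the $V_i$ are i.i.d.\ uniform on $\X$ \citep{FHW}. Note that $1/(2i)\le\alpha_i\le\min(1/2,2/i)$, so $\sum_{i>m}\alpha_i^2\le4/m$.

\section{Methodology}

\subsection{Predictive Resampling as a Random Flow}

The $k$-th coordinate of $\Psi_{\alpha,v}$ depends only on $u^{1:k}$. It increases from $0$ to $1$ in $u^k$, with derivative $(1-\alpha+\alpha c_{1:k})/(1-\alpha+\alpha c_{1:k-1})$. Hence $\Psi_{\alpha,v}$ is a diffeomorphism of $\X$, and
\begin{equation}\label{eq:basic}
\det D\Psi_{\alpha,v}=1+\alpha w(\cdot,v),\qquad \operatorname{div}g_{0,v}=w(\cdot,v),\qquad \int_\X g_{\alpha,v}\dd v=0.
\end{equation}
The last identity follows by integrating over $v^k$ first, since $\int_0^1H_\phi(u,v)\dd v=u$. Set
\[
\Phi_{m,N}=\Psi_{\alpha_N,V_N}\circ\dots\circ\Psi_{\alpha_{m+1},V_{m+1}},\qquad J_{m,N}=\det D\Phi_{m,N}.
\]
By the chain rule, for $n\le m\le N$,
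\begin{equation}\label{eq:factor}
\lambda_N=\lambda_m\cdot(J_{m,N}\circ T_m).
\end{equation}
The flow $\Phi_{m,N}$ is independent of $(\lambda_m,T_m)$, and its law does not involve $p_n$. This suggests measuring errors in the uniform relative distance
\[
\varrho(\lambda,\lambda')=\sup_{x\in\mathcal S}|\log\lambda(x)-\log\lambda'(x)|,\qquad \mathcal S=\{p_n>0\}.
\]
All intensities below have the form $p_n\exp(f\circ T_n)$ with $f\in C(\X)$. As $T_n(\mathcal S)$ is dense in $\X$, the metric $\varrho$ identifies this class isometrically with $C(\X)$.

\subsection{Convergence of the Samples}

\begin{theorem}\label{thm:path}
Let $d\ge1$ and let $p_n$ be any probability density on $\X$. There is a random intensity $\lambda_\infty$ such that $\varrho(\lambda_N,\lambda_\infty)\to0$ a.s. Moreover:
\begin{enumerate}
\item[(i)] For all $N\ge n$ and $t>0$, we have $\Pp\{\varrho(\lambda_N,\lambda_\infty)>t\}\le2e^{-cNt^2}$.
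\item[(ii)] Almost surely,
\[
\limsup_{N\to\infty}\frac{N\varrho(\lambda_N,\lambda_\infty)^2}{\log\log N}=8\Bigl(\prod_{j=1}^d\frac{\phi_j}2\coth\frac{\phi_j}2-1\Bigr).
\]
\item[(iii)] We have $\lambda_\infty=\lambda_N\exp(N^{-1/2}G_N\circ T_N)$, where $G_N$ is independent of $(\lambda_N,T_N)$ and converges in distribution in $C(\X)$ to a centered Gaussian field $G$ with covariance $4\int w(u,v)w(u',v)\dd v$. In particular, $\sqrt N\|\lambda_N-\lambda_\infty\|_{L^1}/\gamma$ converges in distribution to $\|G\|_{L^1}$.
\item[(iv)] Suppose that $p_n$ is positive and real-analytic near $\X$, as the default choice is. Then a.s.\ the $\lambda_N$ extend holomorphically to a common complex neighborhood of $\X$ and converge uniformly there. Thus $\lambda_\infty$ is positive and real-analytic, and all derivatives converge uniformly on $\X$.
\end{enumerate}
\end{theorem}

Since $\|\lambda_N-\lambda_\infty\|_{L^1}\le\gamma(e^{\varrho(\lambda_N,\lambda_\infty)}-1)$, this contains the theorem of \citet{RF}.

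Convergence in $\varrho$ also separates the Frank copula from the Gaussian one. For $d=1$ and any correlation in $(0,1)$, the maximum over $u$ of the Gaussian copula density at $(u,V_i)$ is at least $e^{z_i^2/2}$, where $z_i$ is the normal quantile of $V_i$. For each $L>1$, the independent events $\{\alpha_ie^{z_i^2/2}>L\}$ have probabilities of order $1/(i\sqrt{\log i})$, so infinitely many occur. The Gaussian update therefore has $\limsup_i\varrho(\lambda_{i-1},\lambda_i)=\infty$ a.s.

\subsection{Convergence of the Posterior Distribution}

Let $\Pi_N$ be the law of $\lambda_N$, for $n\le N\le\infty$. The Wasserstein distance $\mathcal W(\Pi_N,\Pi_\infty)$ is the infimum of $\E\varrho(\lambda,\lambda')$ over couplings of $\lambda\sim\Pi_N$ and $\lambda'\sim\Pi_\infty$. Continuing the same run of the algorithm is one coupling, and its cost is of order $N^{-1/2}$ by Theorem~\ref{thm:path}. It is far from optimal.

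\begin{theorem}\label{thm:law}
Let $d\ge1$ and $\varepsilon\in(0,1)$. For all $1\le n\le N$ and every probability density $p_n$,
\[
\frac{c}{\sqrt n}\cdot\frac nN\ \le\ \mathcal W(\Pi_N,\Pi_\infty)\ \le\ \frac{C_\varepsilon}{\sqrt n}\Bigl(\frac nN\Bigr)^{1-\varepsilon}.
\]
\end{theorem}

The omitted updates are centered and have total variance of order $1/N$. They therefore change the mean of a twice differentiable functional by $O(1/N)$. To handle functionals that are only Lipschitz, we remove one derivative by integrating by parts in an early block $V_{m+1},\dots,V_{2m}$, with $m$ slightly larger than $n$. This costs a factor of about $\sqrt m$. The difficulty is that the updates do not commute, so we must show that perturbations of the early block can imitate an update made arbitrarily far in the future.

\subsection{Practical Details}

A \emph{band} is a set $\{\lambda:\underline\lambda\le\lambda\le\overline\lambda\text{ on }\mathcal S\}$, for arbitrary $\underline\lambda,\overline\lambda:\mathcal S\to[0,\infty]$. Pointwise intervals and events $\{\sup_x\lambda(x)\le t\}$ are special cases.

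\begin{corollary}\label{cor:band}
Under the default prior on $\gamma$, for all $\varepsilon\in(0,1)$ and $1\le n\le N$,
\[
\sup_{\textup{bands }\mathcal B}|\Pi_N(\mathcal B)-\Pi_\infty(\mathcal B)|\le C_\varepsilon(n/N)^{1-\varepsilon}.
\]
\end{corollary}

Accuracy $\eta$ for all bands is thus reached at $N=n\eta^{-1-o(1)}$, whereas the pathwise bound would ask for $N$ of order $n\eta^{-2}$. In the other direction, the posterior has spread of order $n^{-1/2}$, and Theorem~\ref{thm:law} shows that the error relative to this spread is at least $cn/N$. The number of forward samples $N-n$ should therefore scale with $n$.

\section{Conclusion}

We have shown that predictive resampling for MPCP converges uniformly, with error of order $N^{-1/2}$ for samples and nearly $\sqrt n/N$ for the posterior distribution. The upper bounds in Theorems~\ref{thm:path}(i) and~\ref{thm:law} use only that the copula densities are analytic near the closed unit square. We have not tracked how their constants depend on $d$ and $\phi_{1:d}$, and we do not know whether the factor $(N/n)^\varepsilon$ can be removed.

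\appendix
\newpage
\noindent{\LARGE\bfseries Appendix}

\section{Preliminaries}

\subsection{Standard Results}\label{app:standard}

Let $M_i$ be a martingale in a separable Hilbert space, started at $0$, with increments bounded in norm by constants $b_i$. Then \citep[Theorem 3.5]{Pin}
\begin{equation}\label{eq:pin}
\Pp\Bigl(\sup_i\|M_i\|\ge t\Bigr)\le2\exp\Bigl(-\frac{t^2}{2\sum_ib_i^2}\Bigr).
\end{equation}
Next, let $\zeta_i$ be independent centered real variables with $s_N^2=\sum_{i>N}\E\zeta_i^2\in(0,\infty)$ and $\|\zeta_i\|_\infty=o\{s_i(\log\log s_i^{-2})^{-1/2}\}$. The law of the iterated logarithm for tail sums \citep{CT} states that
\begin{equation}\label{eq:lil}
\limsup_{N\to\infty}\frac{|\sum_{i>N}\zeta_i|}{(2s_N^2\log\log s_N^{-2})^{1/2}}=1\quad\text{a.s.}
\end{equation}
Let $\Hh$ be the Sobolev space $H^{d+1}(\X;\mathbb R^d)$, which embeds in $C^1$. From now on, $\|\cdot\|$ and $\ip\cdot\cdot$ without subscripts refer to $\Hh$. For every $\kappa>0$ there are $\nu$ and $C$ such that the following two facts hold for all $R\ge1$. First, Sobolev embedding and interpolation \citep{AF} give, for smooth $f$ on a unit cube of fixed dimension,
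\begin{equation}\label{eq:interp}
\|f\|_{C^1}\le C\bigl(R^\kappa\|f\|_{L^2}+R^{-1}\|f\|_{C^\nu}\bigr).
\end{equation}
Second, let $\mathbb V\subset\Hh$ consist of the polynomial maps of degree at most $\lceil R^{\kappa/d}\rceil$ in each variable, and let $\Pj$ be the orthogonal projection onto $\mathbb V$. Polynomial approximation \citep{CQ} gives
\begin{equation}\label{eq:proj}
\dim\mathbb V\le CR^\kappa,\qquad \|z-\Pj z\|\le CR^{-1}\|z\|_{C^\nu}.
\end{equation}

\subsection{A Hilbert Algebra of Analytic Functions}

Let $\Omega_\delta\subset\mathbb C^d$ be the set of points whose coordinates are at distance less than $\delta$ from $[0,1]$. The denominators in $H_\phi$ and \eqref{eq:g} are bounded away from zero on the real domain. So for some $\delta>0$, the maps $g_{\alpha,v}$ and $\partial_\alpha g_{\alpha,v}$ are holomorphic and bounded on $\Omega_{3\delta}$, uniformly in $\alpha\in[0,1/2]$ and $v\in\X$. The identity $\int g_{\alpha,v}\dd v=0$ persists there by analytic continuation.

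Let $\A$ be the real Hilbert space of holomorphic functions on $\Omega_\delta$ that are real on $\X$ and belong to $H^{d+1}(\Omega_\delta)$. We use the same symbol for vector-valued maps. The domain is convex and has real dimension $2d<2(d+1)$, so by \citet[Theorems 4.12 and 4.39]{AF},
\[
\sup_{\Omega_\delta}|f|\le C\|f\|_\A,\qquad\|f_1f_2\|_\A\le C\|f_1\|_\A\|f_2\|_\A.
\]
Cauchy's estimates give $\|f\|_{C^\nu(\X)}\le C_\nu\|f\|_\A$. They also give $\|\partial^\beta g_{\alpha,v}/\beta!\|_\A\le C\delta^{-|\beta|}$ and $\|g_{\alpha,v}-g_{0,v}\|_\A\le C\alpha$. Summing the Taylor series $\sum_\beta(\partial^\beta g_{\alpha,v}/\beta!)z^\beta$ in $\A$, we find $t_0>0$ such that
\begin{equation}\label{eq:comp}
\|g_{\alpha,v}\circ(\id+z)-g_{0,v}\|_\A\le C(\alpha+\|z\|_\A)\qquad\text{for }\|z\|_\A\le t_0.
\end{equation}
After decreasing $t_0$, such $z$ also satisfy, on $\X$,
\begin{equation}\label{eq:logdet}
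|\log\det(I+Dz)|\le\|z\|_\A/t_0,\qquad|\log\det(I+Dz)-\operatorname{div}z|\le C\|z\|_\A^2.
\end{equation}

\section{Proofs of Theoretical Results}

\subsection{Proof of Theorem \ref{thm:path}}

We first identify the variance of an update.

\begin{lemma}\label{lem:frank}
The continuous function $\sigma^2(u)=\int_\X w(u,v)^2\dd v$ is strictly positive on $\X$, and its maximum is $\prod_j(\phi_j/2)\coth(\phi_j/2)-1$.
\end{lemma}
\begin{proof}
We have $\sigma^2(u)=\prod_jq_{\phi_j}(u^j)-1$, where $q_\phi(u)=\int_0^1c_\phi(u,v)^2\dd v$. Fix $u\in(0,1)$ and write $H=H_\phi$, $s_0=H(u,0)$ and $s_1=H(u,1)$. The odds $H/(1-H)$ equal $e^{-\phi v}$ times a function of $u$. Hence $\partial_vH=-\phi H(1-H)$, and $c_\phi(u,\cdot)$ is proportional to $H(1-H)$. Normalizing gives $c_\phi=\phi H(1-H)/(s_0-s_1)$. This is not constant in $v$, so $q_\phi(u)>1$. Also,
\begin{align*}
q_\phi(u)&=\frac{\phi}{(s_0-s_1)^2}\int_{s_1}^{s_0}s(1-s)\dd s\\
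&=\frac\phi2\cdot\frac{s_0(1-s_1)+s_1(1-s_0)}{s_0(1-s_1)-s_1(1-s_0)}-\frac\phi3(s_0-s_1)=\frac\phi2\coth\frac\phi2-\frac\phi3(s_0-s_1).
\end{align*}
Finally, $s_0-s_1$ is positive and tends to $0$ as $u\to0$ or $1$, and $(\phi/2)\coth(\phi/2)>1$.
\end{proof}

Let $\Ev_m(t)$ be the event that $\Phi_{m,N}\in\A$ and $\|\Phi_{m,N}-\id\|_\A\le t$ for all $N\ge m$. Write $\Ev_m=\Ev_m(t_0)$.

\begin{lemma}\label{lem:flow}
The following hold for every $m\ge1$.
\begin{enumerate}
\item[(a)] For $t\le t_0$, $\Pp\{\Ev_m(t)^c\}\le2e^{-cmt^2}$. Almost surely, $\Phi_{m,N}$ converges in every $C^\nu$ to a map $\Phi_{m,\infty}$ with Jacobian $J_{m,\infty}>0$. On $\Ev_m$ it converges in $\A$.
\item[(b)] For all $t>0$, $\Pp(\sup_N\|\log J_{m,N}\|_\infty>t)\le2e^{-cmt^2}$.
\item[(c)] For each $\nu$, every moment of $\sqrt m\sup_N\|\Phi_{m,N}-\id\|_{C^\nu}$ and of $\sup_N\|(D\Phi_{m,N})^{-1}\|_{C^\nu}$ is bounded uniformly in $m$.
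\end{enumerate}
\end{lemma}
\begin{proof}
(a) Stop $\Phi_{m,i}-\id$ when its $\A$-norm first exceeds $t_0$. Its increments are $\alpha_ig_{\alpha_i,V_i}\circ\Phi_{m,i-1}$. By \eqref{eq:basic} and \eqref{eq:comp}, the stopped process is an $\A$-valued martingale with increments at most $C\alpha_i$. It converges a.s., and \eqref{eq:pin} gives the bound. By Borel--Cantelli, $\Ev_l$ holds for all large $l$. The remaining claims follow from $\Phi_{m,N}=\Phi_{l,N}\circ\Phi_{m,l}$ and \eqref{eq:logdet}.

(b) For $t\le2$, apply (a) at level $tt_0/2$ and use \eqref{eq:logdet}. For $t>2$, note that \eqref{eq:basic} gives $\|\log J_{m,i}\|_\infty\le C_1\log(i/m)$. Take $l=\lfloor me^{t/(2C_1)}\rfloor\ge cmt^2$. On $\Ev_l$ the supremum is at most $t/2+1\le t$, and $\Pp(\Ev_l^c)\le2e^{-cl}$.

(c) The chain rule gives
\[
\|D^\nu\Phi_{m,i}\|_\infty\le(1+C\alpha_i)\|D^\nu\Phi_{m,i-1}\|_\infty+C_\nu\alpha_i(1+\|\Phi_{m,i-1}\|_{C^{\nu-1}})^\nu.
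\]
By induction on $\nu$, $\|\Phi_{m,i}\|_{C^\nu}\le C_\nu i^{C_\nu}$. We also have $1/J_{m,i}\le i^{C_1}$. Let $\ell\ge m$ be the first index for which $\Ev_\ell$ holds. By composition and Cramer's rule, both variables in (c) are bounded by a fixed polynomial in $\ell$. Since $\Pp(\ell>l)\le2e^{-cl}$ for $l\ge m$, the event $\{\ell>m\}$ contributes a bounded amount to each moment. On $\{\ell=m\}$, use (a) and \eqref{eq:logdet}.
\end{proof}

Define $\lambda_\infty=\lambda_n\cdot(J_{n,\infty}\circ T_n)$, so that \eqref{eq:factor} holds with $N=\infty$. As $T_N(\mathcal S)$ is dense,
\[
\varrho(\lambda_N,\lambda_\infty)=\|\log J_{N,\infty}\|_\infty.
\]
Lemma~\ref{lem:flow}(b) now gives (i), and Borel--Cantelli gives a.s.\ convergence.

For (ii) and (iii), let $\Sigma_N=\sum_{i>N}\alpha_ig_{0,V_i}$ and $Z_N=\operatorname{div}\Sigma_N=\sum_{i>N}\alpha_iw(\cdot,V_i)$. For large $N$, stop the martingale
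\[
\Phi_{N,i}-\id-\sum_{N<l\le i}\alpha_lg_{0,V_l}
\]
when $\|\Phi_{N,i}-\id\|_\A$ first exceeds $N^{-2/5}$. By \eqref{eq:comp}, its increments are at most $C\alpha_iN^{-2/5}$. By \eqref{eq:pin} and Lemma~\ref{lem:flow}(a), with probability at least $1-4\exp(-cN^{1/5})$ it is never stopped and its norm stays below $N^{-4/5}$. Borel--Cantelli and \eqref{eq:logdet} give
\begin{equation}\label{eq:linear}
\|\log J_{N,\infty}-Z_N\|_\infty=O(N^{-4/5})\quad\text{a.s.}
\end{equation}

Put $e_N=(N^{-1}\log\log N)^{1/2}$. For $C$ large, \eqref{eq:pin} shows that the probabilities of the events $\{\sup_{N\ge2^k}\|\Sigma_N\|_\A>C(2^{-k}\log k)^{1/2}\}$ are summable in $k$. Hence $Z_N/e_N$ is a.s.\ bounded in $C^1$. Since $N\sum_{i>N}\alpha_i^2\to4$, \eqref{eq:lil} gives $\limsup_N|Z_N(u)|/e_N=\sqrt8\,\sigma(u)$ a.s.\ for each $u$. Applying this on finer and finer finite nets yields $\limsup_N\|Z_N\|_\infty/e_N=\sqrt8\max_u\sigma(u)$. Lemma~\ref{lem:frank} and \eqref{eq:linear} prove (ii).

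Next, $\E\|\sqrt NZ_N\|_{C^1}^2\le C$, so $\sqrt NZ_N$ is tight in $C(\X)$. Its finite-dimensional distributions converge to those of $G$ by Lindeberg's theorem. By \eqref{eq:linear}, $G_N=\sqrt N\log J_{N,\infty}$ has the same limit. Together with $\|\lambda_N-\lambda_\infty\|_{L^1}=\gamma\|J_{N,\infty}-1\|_{L^1}$, this proves (iii).

In the setting of (iv), $T_n$ is analytic near $\X$, and by \eqref{eq:update} so are all $T_m$ and $p_m$. Choose $m\ge n$ for which $\Ev_m$ holds. Then choose a complex neighborhood of $\X$ on which $p_n,\dots,p_m$ are bounded and holomorphic and which $T_m$ maps into $\Omega_\delta$. The claim follows from \eqref{eq:factor} and Lemma~\ref{lem:flow}(a), after shrinking the neighborhood so that its image is relatively compact in $\Omega_\delta$. The default $p_n$ is positive and analytic by \eqref{eq:update}. \qed

\subsection{Proof of Theorem \ref{thm:law}}

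\subsubsection*{Lower bound}

Fix $x_0\in\mathcal S$ and consider the martingale $M_i=p_i(x_0)/p_n(x_0)$. By Lemma~\ref{lem:flow}(b) and \eqref{eq:update}, there is a constant $L$ such that for all $i\ge n$,
\[
\Pp(|\log M_i|\le L/\sqrt n)\ge1/2,\qquad|\log(M_{i+1}/M_i)|\le L/\sqrt n.
\]
Let $I=[e^{-2L/\sqrt n},e^{2L/\sqrt n}]$ and $\psi(t)=\sqrt n\int_I(s-t)_+\dd s$ for $t>0$. This function is bounded and convex, with $\psi''=\sqrt n$ inside $I$ and $|t\psi'(t)|\le C$ everywhere. Hence $\lambda\mapsto\psi\{\lambda(x_0)/(p_n(x_0)\int\lambda)\}$ is $2C$-Lipschitz for $\varrho$. By convexity, the martingale property and Lemma~\ref{lem:frank},
\[
\E\psi(M_{i+1})-\E\psi(M_i)\ge\frac{\sqrt n}2\,\E\bigl[(M_{i+1}-M_i)^2;\ |\log M_i|\le L/\sqrt n\bigr]\ge c\sqrt n\,\alpha_{i+1}^2.
\]
Summing over $i\ge N$ gives $\mathcal W(\Pi_N,\Pi_\infty)\ge c\sqrt n/N$.

\subsubsection*{Notation for the upper bound}

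Constants may now depend on $\varepsilon$. Set
\[
R=N/n,\qquad m=\lceil nR^\varepsilon\rceil,\qquad r_0=\lceil2/\varepsilon\rceil,
\]
so that $m\ge R^\varepsilon$ and $m^{-r_0/2}\le R^{-1}$. For bounded $R$ the upper bound follows from Theorem~\ref{thm:path}(i). We may therefore take $R$ large, and in particular $2m\le N$.

As in random matrix theory, we write $U\prec y$ if $(\E|U|^p)^{1/p}\le C_{p,\kappa}R^\kappa y$ for all $p\ge1$ and $\kappa>0$, uniformly in all indices. Such bounds can be added and multiplied, by the inequalities of Minkowski and H\"older.

Write $\Phi_i=\Phi_{m,i}$. The pullback of a vector field $Y$ is $\Phi^*Y=(D\Phi)^{-1}(Y\circ\Phi)$, and $(\Psi\circ\Phi)^*=\Phi^*\Psi^*$. The index $j=(l,k)$ ranges over $m<l\le2m$ and $1\le k\le d$. Put
\[
\omega(t)=t(1-t),\qquad\omega_j=\omega(V_l^k),\qquad\partial_j=\partial/\partial V_l^k,\qquad\nabla_j=\omega_j\partial_j.
\]
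For $i\ge l$ we have $\Phi_i^*=\Phi_{l-1}^*\Psi_{\alpha_l,V_l}^*\Phi_{l,i}^*$. Only the middle factor depends on $V_l$, and its derivative in $V_l$ has norm $O(1/m)$ from $C^{\nu+1}$ to $C^\nu$. So by Lemma~\ref{lem:flow}(c), for all $i\ge m$ and all deterministic smooth $Y$,
\begin{equation}\label{eq:crude}
\|\Phi_i^*Y\|_{C^\nu}+m\|\nabla_j(\Phi_i^*Y)\|_{C^\nu}\le\Lambda_{i,j,\nu}\|Y\|_{C^{\nu+1}},
\end{equation}
where $\Lambda_{i,j,\nu}\prec1$ for each $\nu$. On $\Ev_m$ we also have $\|\Phi_i^*Y\|_{C^\nu}\le C_\nu\|Y\|_{C^\nu}$.

Define
\[
Y_i^{k,v}=(D\Psi_{\alpha_{i+1},v})^{-1}\partial_{v^k}g_{\alpha_{i+1},v},\qquad a_j=\omega_j\,\Phi_{l-1}^*Y_{l-1}^{k,V_l}.
\]
The chain rule gives
\begin{equation}\label{eq:deriv}
\nabla_j\Phi_i=\alpha_l\,(D\Phi_i)\,a_j\qquad(i\ge2m).
\end{equation}
The regularized Malliavin covariance on $\Hh$ and its two associated norms are
\[
\M=\frac1m\sum_ja_j\otimes a_j+R^{-2}I,\qquad\mu(\xi)=\ip\xi{\M\xi}^{1/2},\qquad|z|_\M=\ip z{\M^{-1}z}^{1/2}=\sup_{\xi\ne0}\frac{\ip\xi z}{\mu(\xi)}.
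\]

\subsubsection*{A deterministic norm}

Let $\theta_i=\sqrt m\,\alpha_{i+1}$. Then $\sum_{i\ge m}\theta_i^2\le4$, and $1/(16m)\le\theta_i^2\le4/m$ for $m\le i<2m$. For a sequence $Y=(Y_i)$ of vector fields, put $\bar Y_i=\int\Psi_{\alpha_{i+1},v}^*Y_{i+1}\dd v$ and
\[
(\B_vY)_i=\theta_i^{-1}\bigl(\Psi_{\alpha_{i+1},v}^*Y_{i+1}-\bar Y_i\bigr),\qquad(\Lo Y)_i=\theta_i^{-2}(\bar Y_i-Y_i).
\]
Let $\Y_0=\{Y^{k,v}:k\le d,\ v\in\X\}$ and $\Y_{r+1}=\{\B_vY,\Lo Y:Y\in\Y_r,\ v\in\X\}$. Each $\Y_r$ is a finite union of families indexed by at most $r+1$ points of $\X$, which we call parameters.

\begin{lemma}\label{lem:fields}
For $Y\in\Y_r$, the field $Y_i$ and each of its derivatives in $u$ and the parameters are $O(m^{-r/2})$, uniformly in $i$ and $Y$.
\end{lemma}
\begin{proof}
We show that $m^{r/2}Y_i$ is the value at $t=1/i$ of a function that does not depend on $m$ and is jointly smooth in $t\in[0,1]$, $u$ and the parameters. We have
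\[
\frac1{i+1}=\frac t{1+t},\qquad\alpha_{i+1}=\frac{t(2+t)}{(1+t)(1+2t)}\in[0,1/2],
\]
which settles $r=0$. For a smooth field $Y$,
\[
\Psi_{\alpha,v}^*Y=Y+\alpha\{(DY)g_{0,v}-(Dg_{0,v})Y\}+O(\alpha^2).
\]
The first-order term integrates to zero over $v$ by \eqref{eq:basic}, and $t/(1+t)-t=O(t^2)$. So if the claim holds for $r$, the differences defining $\B_vY$ and $\Lo Y$ are smooth and vanish at $t=0$ to first and second order, respectively. Division by $\alpha_{i+1}$ and $\alpha_{i+1}^2$ therefore preserves smoothness.
\end{proof}

For $\xi\in\Hh$, define
\[
|\xi|_*=R^{-1}\|\xi\|+\max_{r<r_0}\sup_{Y\in\Y_r}|\ip\xi{Y_m}|,\qquad f_i(Y)=\ip\xi{\Phi_i^*Y_i}.
\]
By Lemma~\ref{lem:fields} and \eqref{eq:proj},
\begin{equation}\label{eq:star}
R^{-1}\|\xi\|\le|\xi|_*\le C\|\xi\|,\qquad|\xi-\Pj\xi|_*\le CR^{-1}\|\xi\|.
\end{equation}
The definitions give the exact recursion
\begin{equation}\label{eq:rec}
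f_{i+1}(Y)-f_i(Y)=\theta_if_i(\B_{V_{i+1}}Y)+\theta_i^2f_i(\Lo Y).
\end{equation}
Its first term is a martingale difference, because $\int\B_vY\dd v=0$. The next two lemmas show that $|\cdot|_*$ controls the entire future, and is in turn controlled by the early block.

\begin{lemma}\label{lem:upper}
Uniformly over deterministic $\xi$ with $|\xi|_*\le1$, and over $i\ge m$, $j$, $r\le r_0$ and $Y\in\Y_r$,
\[
f_i(Y)\prec1,\qquad\nabla_jf_i(Y)\prec m^{-1/2}.
\]
The same bounds hold for the $C^1$ norms of these quantities as functions of the parameters.
\end{lemma}
\begin{proof}
For $r=r_0$, both bounds follow from \eqref{eq:crude} and Lemma~\ref{lem:fields}, since $\|\xi\|m^{-r_0/2}\le1$. For $r<r_0$ we have $|f_m(Y)|\le1$. Apply the inequalities of Burkholder and Minkowski to \eqref{eq:rec}, using that $V_{i+1}$ is independent of $\Phi_i$ and that $\sum_i\theta_i^2\le4$. For $p\ge2$, this gives
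\[
\sup_{i,\,Y\in\Y_r}\|f_i(Y)\|_{L^p(\Pp)}\le1+C_p\sup_{i,\,Y\in\Y_{r+1}}\|f_i(Y)\|_{L^p(\Pp)}.
\]
The first bound follows by downward induction. By \eqref{eq:crude}, every $C^\nu$ norm in the parameters is $\prec R$, so \eqref{eq:interp} gives the $C^1$ version.

Let $j=(l,k)$ and $r<r_0$. For $i<l$, we have $\nabla_jf_i(Y)=0$. At $i=l$, \eqref{eq:rec} and the $C^1$ bound give
\[
\nabla_jf_l(Y)=\theta_{l-1}\omega_j\,\partial_{v^k}f_{l-1}(\B_vY)\big|_{v=V_l}\prec m^{-1/2}.
\]
For $i\ge l$, the functionals $\nabla_jf_i$ satisfy \eqref{eq:rec} as well. The same downward induction, started at time $l$, proves the second bound. Its $C^1$ version follows from \eqref{eq:interp}, as the $C^\nu$ norms are now $\prec R/m$.
\end{proof}

\begin{lemma}\label{lem:lower}
We have $\sup_{\xi\ne0}|\xi|_*/\mu(\xi)\prec1$.
\end{lemma}
\begin{proof}
Fix $\kappa\in(0,1)$ and a deterministic $\xi$ with $|\xi|_*=1$. Let $\mathcal G=\Ev_m\cap\{\mu(\xi)\le R^{-\kappa}\}$. Call an event \emph{negligible} if its probability is at most $C\exp(-R^c)$ for some $c>0$. Call a variable $U$ \emph{small} if $\mathcal G\cap\{|U|>R^{-c}\}$ is negligible for some $c>0$, and \emph{tame} if $\mathcal G\cap\{|U|>R^c\}$ is negligible for every $c>0$. All constants here are uniform in $\xi$, $n$ and $N$. The product of a tame and a small variable is small. Also, $m^{-1/2}$ is small and $\Ev_m^c$ is negligible. Steps 1--4 show that $\mathcal G$ is negligible.

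We use two observations repeatedly. First, on $\Ev_m$ every $C^\nu$ norm of $f_i(Y)$ in the parameters is at most $C_\nu R$. A net of mesh $R^{-3}$ in the parameters has size polynomial in $R$. So, by a union bound, it suffices to prove the estimates below for each fixed $Y$, with uniform constants.

Second, let $\zeta_i(v)$ be determined by $V_{m+1:i}$ and satisfy $\int\zeta_i(v)\dd v=0$. Let $i$ range over a block of at most $\tau m$ consecutive indices in $[m,2m)$. Replacing $\zeta_i$ by zero whenever $\|\zeta_i\|_\infty>y$, we obtain from \eqref{eq:pin} that
\begin{equation}\label{eq:az}
\Pp\Bigl(\max_{i'}\Bigl|\sum_{i\le i'}\theta_i\zeta_i(V_{i+1})\Bigr|>xy\sqrt\tau,\ \ \max_i\|\zeta_i\|_\infty\le y\Bigr)\le2e^{-x^2/8}.
\end{equation}
Thus $\tau^{-1/2}$ times this maximum is tame, or small, whenever $\max_i\|\zeta_i\|_\infty$ is.

\emph{Step 1: upper bounds.} Let $U_r=\sup_{Y\in\Y_r}\max_{m\le i\le2m}|f_i(Y)|$. On $\Ev_m$ we have $U_{r_0}\le C$. By \eqref{eq:rec}, \eqref{eq:az} and downward induction, $U_r$ is tame for all $r\le r_0$.

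\emph{Step 2: continuity in time.} Let $r<r_0$ and $\tau=R^{-c'}$, with fixed $0<c'\le\varepsilon/2$. Cover $[m,2m]$ by $O(1/\tau)$ blocks of length $\lfloor\tau m\rfloor$ and apply \eqref{eq:rec} and \eqref{eq:az} to each. It follows that
\[
\tau^{-1/2}\sup_{Y\in\Y_r}\ \max_{i,i'\in[m,2m],\ |i-i'|\le\tau m}|f_i(Y)-f_{i'}(Y)|\quad\text{is tame.}
\]

\emph{Step 3: from averages to suprema.} Let $(Y^v)_{v\in\X}$ be a family in $\Y_r$, $r<r_0$, of the form $Y^{k,v}$ or $\B_vY$. In the second case, take $k=1$ below. We claim that
\[
\frac1m\sum_{i=m}^{2m-1}\omega(V_{i+1}^k)^2f_i(Y^{V_{i+1}})^2\ \text{ small}\quad\Longrightarrow\quad\max_{m\le i\le2m}\sup_v|f_i(Y^v)|\ \text{ small}.
\]
Let $\varphi_i=\{\int\omega(v^k)^2f_i(Y^v)^2\dd v\}^{1/2}$. The average on the left differs from $m^{-1}\sum_{i<2m}\varphi_i^2$ by a martingale as in \eqref{eq:az}, with $\|\zeta_i\|_\infty\le Cm^{-1/2}U_r^2$. So $m^{-1}\sum_{i<2m}\varphi_i^2$ is small, say with exponent $c$. Take $c'=\min(c,\varepsilon)/2$ in Step 2. When this average is at most $R^{-c}$, every $i$ is within $\tau m$ of an index $i'$ with $\varphi_{i'}^2\le CR^{-c}/\tau$. Hence $\max_i\varphi_i$ is small.

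By \eqref{eq:interp} and Step 1, $K=1+\max_i\|v\mapsto f_i(Y^v)\|_{C^1}$ is tame. If $|f_i(Y^v)|=s$ at some point, then $|f_i(Y^v)|\ge s/2$ on a subcube of side $cs/K$. Consequently $\varphi_i^2\ge cs^2(s/K)^{d+2}$, which proves the claim.

\emph{Step 4: propagation.} On $\mathcal G$ we have $m^{-1}\sum_j\ip\xi{a_j}^2\le R^{-2\kappa}$, so $U_0$ is small by Step 3. Suppose that $U_r$ is small and $r+1<r_0$. Fix $Y\in\Y_r$ and write $f_i=f_i(Y)$. With sums over $m\le i<2m$, \eqref{eq:rec} gives
\[
\sum(f_{i+1}-f_i)^2=f_{2m}^2-f_m^2-2\sum\theta_i\,f_i\,f_i(\B_{V_{i+1}}Y)-2\sum\theta_i^2\,f_i\,f_i(\Lo Y).
\]
Since $U_rU_{r+1}$ is small, the right side is small by \eqref{eq:az}. Therefore
\[
\sum\theta_i^2f_i(\B_{V_{i+1}}Y)^2\le2\sum(f_{i+1}-f_i)^2+Cm^{-1}U_{r+1}^2
\]
is small. By Step 3, $\max_i\sup_v|f_i(\B_vY)|$ is small. Then \eqref{eq:az} shows that the partial sums of the martingale term in \eqref{eq:rec} are uniformly small. Hence so are those of $\theta_i^2f_i(\Lo Y)$, say with exponent $c$. The $\theta_i^2$-weighted average of $f_i(\Lo Y)$ over any window of length $\lfloor\tau m\rfloor$ is then at most $CR^{-c}/\tau$ in absolute value. Step 2 with $c'=\min(c,\varepsilon)/2$ shows that $\max_i|f_i(\Lo Y)|$ is small. Thus $U_{r+1}$ is small.

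On $\mathcal G$ we have $R^{-1}\|\xi\|\le R^{-\kappa}$, so $1=|\xi|_*\le R^{-\kappa}+\max_{r<r_0}U_r$. The right side is small. Hence $\Pp(\mathcal G)\le C\exp(-R^{c_0})$ for some $c_0>0$ that does not depend on $\xi$.

\emph{Step 5: all $\xi$ at once.} Choose $\mathbb V$ in \eqref{eq:proj} with dimension at most $CR^{c_0/2}$. The unit sphere of $(\mathbb V,|\cdot|_*)$ has an $R^{-3}$-net of size at most $(3R^3)^{\dim\mathbb V}$. On $\Ev_m$ we have $\mu(\xi)\le CR|\xi|_*$ for all $\xi$. A union bound shows that, outside a negligible event, $\Ev_m$ holds and $|\xi|_*\le2R^\kappa\mu(\xi)$ for all $\xi\in\mathbb V$.

On $\Ev_m$, \eqref{eq:proj} also gives $\mu(\xi-\Pj\xi)\le CR^{-1}\|\xi\|\le C\mu(\xi)$ for all $\xi\in\Hh$. Combining this with \eqref{eq:star}, outside the same negligible event,
\[
|\xi|_*\le|\Pj\xi|_*+C\mu(\xi)\le CR^\kappa\mu(\xi)\qquad\text{for all }\xi\in\Hh.
\]
The ratio $|\xi|_*/\mu(\xi)$ never exceeds $CR$, and $\kappa$ was arbitrary. This proves the lemma.
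\end{proof}

\subsubsection*{Approximate integration by parts}

\begin{lemma}\label{lem:ibp}
Let $N\le i<\infty$, $v\in\X$ and $y=g_{\alpha_{i+1},v}\circ\Phi_i$. There are smooth functions $h_j$ of $V_{m+1:i}$ such that, writing $\dot Q=\sum_jh_j\nabla_jQ$,
\[
\|\dot\Phi_i-y\|\prec R^{-1},\qquad|\E\dot Q|\le C_\kappa R^\kappa\sqrt m\,(\E Q^2)^{1/2}
\]
for every $\kappa>0$ and every real $C^1$ function $Q$ of $V_{m+1:i}$. The bounds are uniform in $i$ and $v$.
\end{lemma}
\begin{proof}
Define
\[
\tilde g=\int_\X\int_0^1\sum_k(v^k-\bar v^k)\,Y_i^{k,\bar v+t(v-\bar v)}\dd t\dd\bar v,\qquad b=\Phi_i^*\tilde g.
\]
Without the factor $(D\Psi)^{-1}=I+O(1/i)$ in the definition of $Y_i^{k,v}$, this integral would equal $g_{\alpha_{i+1},v}$ by \eqref{eq:basic}. As $i\ge N\ge R$, we have $\|\tilde g-g_{\alpha_{i+1},v}\|_{C^\nu}\le C_\nu/R$.

We claim that, for $j=(l,k)$ and $j'=(l',k')$,
\begin{equation}\label{eq:M}
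|a_j|_\M+|b|_\M\prec1,\qquad|\nabla_{j'}b|_\M\prec m^{-1/2},\qquad|\nabla_{j'}a_j|_\M\prec m^{-1/2}+\mathbf 1_{l=l'}.
\end{equation}
Let $z$ be one of these four vectors divided by its claimed bound. By Lemma~\ref{lem:upper} with $r=0$, we have $\ip\xi z\prec1$ uniformly over deterministic $\xi$ with $|\xi|_*\le1$. By \eqref{eq:crude}, $\|z\|_{C^\nu}\prec1$ for every $\nu$. Take $\mathbb V$ as in \eqref{eq:proj} and an Auerbach basis $(\xi_s)$ of $(\mathbb V,|\cdot|_*)$, that is, a basis of unit vectors whose coordinate functionals have norm one. Then \eqref{eq:proj} and \eqref{eq:star} give
\[
\sup_{|\xi|_*\le1}\ip\xi z\le\sup_{|\xi|_*\le1}\bigl(\ip{\Pj\xi}z+\ip\xi{z-\Pj z}\bigr)\le C\sum_s|\ip{\xi_s}z|+C\|z\|_{C^\nu}.
\]
The sum has at most $CR^\kappa$ terms and $\kappa$ is arbitrary, so the supremum is $\prec1$. Lemma~\ref{lem:lower} now proves \eqref{eq:M}.

Set $h_j=(m\alpha_l)^{-1}\ip{a_j}{\M^{-1}b}$. By \eqref{eq:deriv},
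\[
\dot\Phi_i=(D\Phi_i)(\M-R^{-2}I)\M^{-1}b=\tilde g\circ\Phi_i-(D\Phi_i)R^{-2}\M^{-1}b.
\]
Since $\|R^{-2}\M^{-1}b\|\le R^{-1}|b|_\M$, the first assertion follows from \eqref{eq:M} and Lemma~\ref{lem:flow}(c).

By \eqref{eq:M}, the operator $\M^{-1/2}(\nabla_{j'}\M)\M^{-1/2}$ has norm at most
\[
\frac2m\sum_j|a_j|_\M|\nabla_{j'}a_j|_\M\prec m^{-1/2}.
\]
As $m\alpha_l\ge1/4$, the product rule gives $h_j\prec1$ and $\nabla_{j'}h_j\prec m^{-1/2}+\mathbf 1_{l=l'}$.

The variables $V_l^k$ are independent and uniform, and $\omega(0)=\omega(1)=0$. Integration by parts therefore gives $\E\dot Q=-\E[Q\sum_j\partial_j(\omega_jh_j)]$. For $j\ne j'$, two further integrations by parts give
\[
\E[\partial_j(\omega_jh_j)\,\partial_{j'}(\omega_{j'}h_{j'})]=\E[\nabla_{j'}h_j\,\nabla_jh_{j'}].
\]
It follows that
\[
\E\Bigl\{\sum_j\partial_j(\omega_jh_j)\Bigr\}^2\le2\sum_j\E h_j^2+2\sum_{j,j'}\E(\nabla_{j'}h_j)^2\le C_\kappa R^{2\kappa}m.
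\]
The Cauchy--Schwarz inequality gives the second assertion.
\end{proof}

\subsubsection*{Completion of the upper bound}

Let $F_0:\Hh\to\mathbb R$ be $1$-Lipschitz. Put $\kappa=\varepsilon/2$ and $\eta=(R\sqrt m)^{-1}$, and take $\mathbb V$ as in \eqref{eq:proj}. Define $F(z)=\E F_0(\Pj z+\eta Z)$, where $Z$ is standard Gaussian in $\mathbb V$. Then $F$ is smooth, $\|DF\|\le1$ and $\|D^2F\|\le\eta^{-1}$. Since $\id\in\mathbb V$, Lemma~\ref{lem:flow}(c) gives, for $m\le i\le\infty$,
\begin{equation}\label{eq:smooth}
\E|F(\Phi_i)-F_0(\Phi_i)|\le\eta\sqrt{\dim\mathbb V}+CR^{-1}\E\|\Phi_i-\id\|_{C^\nu}\le CR^\kappa\eta.
\end{equation}

Fix $i\ge N$. Write $\alpha=\alpha_{i+1}$ and $y=g_{\alpha,v}\circ\Phi_i$. The linear term in Taylor's formula has mean zero by \eqref{eq:basic}, so
\begin{equation}\label{eq:taylor}
\E F(\Phi_{i+1})-\E F(\Phi_i)=\alpha^2\int_\X\int_0^1(1-t)\,\E D^2F(\Phi_i+t\alpha y)[y,y]\dd t\dd v.
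\end{equation}
For fixed $t$ and $v$, apply Lemma~\ref{lem:ibp} to $Q=DF(\Phi_i+t\alpha y)[y]$. We have $|Q|\le\|y\|\prec1$. Also $\dot y=(Dg_{\alpha,v}\circ\Phi_i)\dot\Phi_i$, so $\|\dot y\|\prec1$. With the derivatives of $F$ evaluated at $\Phi_i+t\alpha y$,
\[
D^2F[y,y]=\dot Q-DF[\dot y]-D^2F[\dot\Phi_i-y+t\alpha\dot y,\ y].
\]
As $\alpha\le2/R$, the last term is $\prec\eta^{-1}R^{-1}=\sqrt m$. Hence $|\E D^2F[y,y]|\le CR^\kappa\sqrt m$.

Now sum \eqref{eq:taylor} over $i\ge N$. By Lemma~\ref{lem:flow}, $\E F(\Phi_i)\to\E F(\Phi_\infty)$. Together with \eqref{eq:smooth}, this gives
\[
|\E F_0(\Phi_\infty)-\E F_0(\Phi_N)|\le CR^\kappa\Bigl(\frac{\sqrt m}N+\frac1{R\sqrt m}\Bigr)\le Cn^{-1/2}R^{\varepsilon-1}.
\]
By Kantorovich--Rubinstein duality on $\Hh$, there is a coupling $(\Phi,\Phi')$ of $\Phi_{m,N}$ and $\Phi_{m,\infty}$ with $\E\|\Phi-\Phi'\|\le Cn^{-1/2}R^{\varepsilon-1}$. Let $J$ and $J'$ be their Jacobians.

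If both maps are within $t_0$ of the identity in $\A$, then $\|\log J-\log J'\|_\infty\le C\|\Phi-\Phi'\|$. The complementary event has probability at most $4e^{-cm}$. By Lemma~\ref{lem:flow}(b) and Cauchy--Schwarz, it contributes at most $Ce^{-cm/2}\le Cm^{-(r_0+1)/2}\le C\eta$ to the expectation. Thus
\begin{equation}\label{eq:coupling}
\E\|\log J-\log J'\|_\infty\le Cn^{-1/2}R^{\varepsilon-1}.
\end{equation}
Finally, take $(\gamma,p_m,T_m)$ independent of $(\Phi,\Phi')$, and set $p=p_m\cdot(J\circ T_m)$ and $p'=p_m\cdot(J'\circ T_m)$. By \eqref{eq:factor}, $(\gamma p,\gamma p')$ is a coupling of $\Pi_N$ and $\Pi_\infty$. Its cost is bounded by \eqref{eq:coupling}. \qed

\subsection{Proof of Corollary \ref{cor:band}}

We use the coupling just constructed, in which $\gamma\sim\Gamma(n,1)$ is independent of $(p,p')$. The intensity $\gamma p$ lies in a given band exactly when
\[
\sup_{\mathcal S}\log(\underline\lambda/p)\le\log\gamma\le\inf_{\mathcal S}\log(\overline\lambda/p).
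\]
Replacing $p$ by $p'$ moves each finite endpoint by at most $\|\log J-\log J'\|_\infty$ and leaves infinite endpoints unchanged. The density of $\log\gamma$ is at most $n^ne^{-n}/\Gamma(n)\le\sqrt{n/(2\pi)}$ by Stirling's bound. Conditioning on $(p,p')$ therefore gives
\[
|\Pi_N(\mathcal B)-\Pi_\infty(\mathcal B)|\le2\sqrt{n/(2\pi)}\ \E\|\log J-\log J'\|_\infty,
\]
and \eqref{eq:coupling} completes the proof. \qed

\end{document}
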